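# WHEN DOES AGREEMENT ON THE OVERLAP CERTIFY SUBSAMPLED COMMUNITY DETECTION?

Claude

*Autonomous unpublished manuscript*

*Abstract:* The algorithm `SONNET` clusters $s$ subnetworks that share $o$ of the $n$ nodes, and matches the labels on the shared nodes. Existing theory shows that accurate runs can be matched. We ask the converse: how often can the runs match and still be wrong? Over all stochastic blockmodels and all detection algorithms, the worst-case limiting probability equals the overlap fraction $o/n$. If all communities are large, it equals $(o/n)^2$ divided by the data usage proportion of `SONNET`. These are the first two cases of a sharp formula indexed by the size of the smallest rare motif of the model. In every sparse blockmodel the limit is zero. We also show that redrawing the subnetworks gives a finite-sample confidence ball for the communities, valid for all blockmodels, whose radius comes arbitrarily close to the minimax exponent in the planted bisection model.

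*Key words and phrases:* Clustering stability, community detection, confidence set, MinHash, stochastic blockmodel, subsampling.

## 1. Introduction

Community detection on a large network is often carried out in pieces. Mukherjee et al. (2021) combine the clusterings of many subgraphs, and Bhadra et al. (2025) extend the clustering of one subgraph to the remaining nodes. The `SONNET` algorithm of Chakrabarty et al. (2025) places one set of nodes, the overlap, in every subnetwork and uses it to align the labels. The general guarantees for these methods assume that the base algorithm is accurate on the pieces, which the user cannot observe.

A user of `SONNET` does observe something related. The overlap is labeled $s$ times, and the stitching step reveals how well the labelings agree. It is tempting to read close agreement as evidence of accuracy. However, the runs share a positive fraction of their data, so they might all be following the same noise. This paper determines how often that can happen.

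Agreement across subsamples is a standard validation heuristic (Lange et al., 2004; Tibshirani and Walther, 2005). Ben-David et al. (2006) showed, for clustering by optimization, that a solution can be stable without being meaningful. We find that in a stochastic blockmodel (SBM) the runs have only one way to agree on splitting a true community. They must all key on the same copy of a rare motif, such as a hub, and that copy must fall in the overlap. The best way to choose the copy is the MinHash rule of Broder (1997).

Bavarian et al. (2016) proved that MinHash is optimal for two parties who must each output an element of their own set. Our bound covers $s$ parties who output arbitrary clusterings. To reduce clusterings to choices of a small node set, we adapt the small-set expansion argument of Khot et al. (2018) to exchangeable graphs; see also Friedgut (1999) and Keevash et al. (2024).

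We then use agreement to construct confidence sets. The closest earlier work that we know is Kleijn and van Waaij (2021), which treats two communities with known edge probabilities. Our construction needs only an upper bound on the number of communities, and it attains a better exponent.

Section 2 describes the setting. Section 3 states the theorems, Section 4 applies them, and Section 5 discusses their limits. The theorems are proved in the Supplementary Material.

## 2. Methodology

The network $G$ has node set $S$ of size $n$. Node $i$ belongs to community $z_i\in[K]=\{1,\dots,K\}$. Given $z$, the edges $G_{ij}$, $i<j$, are independent Bernoulli$(B_{z_iz_j})$ variables. Unless stated otherwise, the $z_i$ are independent with law $\pi$. The number $K$ is fixed. The vector $\pi$ and the symmetric matrix $B$ are unrestricted and may depend on $n$.

A labeling of a node set is a map $\sigma$ into $[K]$. Its level sets are *classes*, and the intersection of a class with a community is a *cell*. We write $\operatorname{mis}(\sigma,\sigma')$ for the number of common nodes on which two labelings differ, minimized over permutations of $[K]$. The *impurity* of $\sigma$ is
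$$\operatorname{imp}(\sigma)=\min_{\phi:[K]\to[K]}\#\{i:\sigma_i\ne\phi(z_i)\}.$$
It counts the nodes outside the largest cell of their community. Agreement cannot rule out the merging of communities, since constant labelings always agree. But merging is visible in the output:
$$\operatorname{mis}(\sigma,z)=\operatorname{imp}(\sigma)\quad\text{if all $K$ classes have more than $\operatorname{imp}(\sigma)$ nodes.}\tag{2.1}$$
Indeed, the minimizing $\phi$ is then onto, and hence a permutation.

A detection algorithm $\mathcal A$ is any randomized map from graphs to labelings. It may depend on $n$, $\pi$ and $B$. Each run uses fresh randomness and receives its nodes in a fresh uniformly random order. The user can enforce this by shuffling, and it is our only requirement on $\mathcal A$.

We study `SimpleSONNET` (Chakrabarty et al., 2025, Algorithm 2). It splits $S$ uniformly at random into an overlap $S_0$ of size $o$ and parts $S_1',\dots,S_s'$ of size $m$. It runs $\mathcal A$ on the subnetwork spanned by $S_q=S_0\cup S_q'$ to obtain $\sigma^{(q)}$. It then permutes the labels of each $\sigma^{(q)}$ to best match $\sigma^{(1)}$ on $S_0$. The output $\hat z$ uses $\sigma^{(1)}$ on $S_1$ and the aligned $\sigma^{(q)}$ on $S_q'$. The observed disagreement is
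$$D=\max_q \operatorname{mis}(\sigma^{(q)},\sigma^{(1)})/o .$$
Agreement is *spurious* when $D$ is small and $\operatorname{imp}(\hat z)/n$ is not.

We also study the following check, which has no fixed overlap.

> **Algorithm 1** (confidence radius)
>
> **Input** The network, any estimate $\hat z$ computed from it, an algorithm $\mathcal A$, a size $N$, a number of runs $r$, and a constant $c_*$.
>
> 1. Draw $r$ independent uniform $N$-subsets of $S$ and run $\mathcal A$ on each.
> 2. Let $M$ be the largest value of $\operatorname{mis}(\cdot,\hat z)$ among the $r$ outputs.
> 3. Return $R=c_*M$ if all $K$ classes of $\hat z$ have more than $c_*(M+1)$ nodes. Otherwise return $R=n$.

## 3. Theoretical Results

### 3.1 General Bound on Spurious Agreement

Fix $s\ge2$ and let $o/n\to\omega\in(0,1)$. Put $\rho=\lim o/(o+m)$. The limiting fraction of $v$-tuples of nodes that lie in at least one subnetwork is $u_v=\omega^v+s\{(\omega/\rho)^v-\omega^v\}$. The share of these tuples that lie in the overlap is
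$$J_v=\frac{\omega^v}{u_v}=\frac{\rho^v}{\rho^v+s(1-\rho^v)},\qquad J_\infty=0.\tag{3.1}$$

A *motif* $H$ is a graph on $d\ge1$ ordered nodes, with a community attached to each node. Let $\lambda_n(H)=n^d\,\mathbf P(\text{nodes }1,\dots,d\text{ induce }H)$. The motif is *rare* if $\lambda_n(H)$ has a subsequential limit in $(0,\infty)$. The *index* $v$ of a sequence of SBMs is the least number of nodes in a rare motif, with $v=\infty$ if there is none.

**Theorem 1.** *For all $\varepsilon,\eta>0$ there is $\delta=\delta(K,s,\omega,\varepsilon,\eta)>0$ such that, for every sequence of SBMs of index $v$ and every algorithm,*
$$\limsup_{n\to\infty}\mathbf P\{D\le\delta,\ \operatorname{imp}(\hat z)\ge\varepsilon n\}\le J_v+\eta .\tag{3.2}$$
*If $\max_{a,a'}B_{aa'}\to0$, then (3.2) holds with $0$ in place of $J_v$.*

There is no condition on signal strength, community sizes or the accuracy of $\mathcal A$. Every sequence has $v\ge1$, and $v\ge2$ whenever $n\pi_{\min}\to\infty$. The corresponding bounds are
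$$J_1=\omega,\qquad J_2=\frac{\omega^2}{1-(1-\omega)^2(s-1)/s}.$$
The denominator of $J_2$ is the data usage proportion, without repetitions, from Theorem 3 of Chakrabarty et al. (2025).

### 3.2 Sharpness

**Theorem 2.** *For every finite $v\ge1$ and every $\eta>0$, there are a number $K$, a sequence of SBMs of index $v$, and a polynomial-time algorithm such that*
$$\liminf_{n\to\infty}\mathbf P\{D=0,\ \operatorname{imp}(\hat z)\ge2^{-v-2}n\}\ge J_v-\eta .$$
*For $v\ge2$, the community proportions are fixed and positive.*

Thus $J_v$ is the exact worst case over all $K$, all models of index $v$ and all algorithms. Insisting on perfect agreement does not lower it.

### 3.3 A Confidence Ball from Fresh Subnetworks

A rare motif is unlikely to survive in many independently drawn subnetworks. Redrawing therefore removes the obstruction, and the resulting guarantee holds at every error scale.

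**Theorem 3.** *Let $\ell\ge2$ be an integer and $\alpha\in(0,1)$. There is $c_*=c_*(K,\ell,\alpha)$ with the following property. Suppose $1/\ell\le N/n\le1-1/\ell$ and $r\ge8\ell^2\log(2/\alpha)$. Then for every $n$, every fixed $z\in[K]^n$, every $B$, every estimate $\hat z$ and every algorithm $\mathcal A$, the output of Algorithm 1 satisfies*
$$\mathbf P\{\operatorname{mis}(\hat z,z)\le R\}\ge1-\alpha .$$

In particular, $M=0$ together with large classes certifies exact recovery.

## 4. Application

### 4.1 `SimpleSONNET` on Standard Blockmodels

**Corollary 1.** *Suppose that $\max B_{aa'}\to0$, or that $\pi$ and $B$ are fixed. Suppose that for some $c>0$ all $K$ classes of $\hat z$ have at least $cn$ nodes with probability tending to one. Then $D\to0$ in probability if and only if $\operatorname{mis}(\hat z,z)/n\to0$ in probability.*

*Proof.* Fixed $\pi$ and $B$ give $v=\infty$. In both cases, Theorem 1 and (2.1) give the forward implication. Conversely, if $\hat z$ is consistent then so is $\sigma^{(1)}$. By symmetry so is every $\sigma^{(q)}$, and the triangle inequality gives $D\to0$. ∎

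This holds even when the overlap contains 99% of the nodes. Where consistent recovery is impossible in these models, no algorithm can produce $K$ large classes that stitch with vanishing disagreement.

### 4.2 Networks with Hubs

For $v=1$, the algorithm in Theorem 2 simply separates the neighbors of the top hub from the other nodes. Already for $K=2$ it agrees spuriously with probability at least $\omega/e-o(1)$.

For scale, the most accurate `SONNET` setting reported for the Twitch network has $n=32407$, $s=2$ and $o=8425$. At these proportions the worst cases are $J_1\approx0.26$ and $J_2\approx0.09$.

Chakrabarty et al. (2025) suggest favoring high-degree nodes when choosing the overlap. That may help stitching, but it can destroy the value of agreement as evidence. If the node of highest degree is forced into the overlap, the spurious agreement probability in our example approaches one as $K$ grows.

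### 4.3 Size of the Confidence Ball

Consider two equal communities with edge probabilities $p'<p\le1/2$ between and within them, where $p\asymp p'$. Let $I=-2\log\{\sqrt{pp'}+\sqrt{(1-p)(1-p')}\}$, and suppose $nI\to\infty$. The minimax error proportion is $\exp\{-(1+o(1))nI/2\}$ (Zhang and Zhou, 2016). On $N\asymp n$ nodes with asymptotically equal communities, the procedure of Gao et al. (2017) misclusters at most $N\exp\{-(1-o(1))NI/2\}$ nodes with probability tending to one.

**Corollary 2.** *Use that procedure for both $\hat z$ and $\mathcal A$, with $\ell\ge3$, $N=\lfloor(1-1/\ell)n\rfloor$ and $r$ fixed. With probability tending to one,*
$$R\le n\exp\{-(1-1/\ell-o(1))\,nI/2\}.$$
*If $\liminf nI/(2\log n)>\ell/(\ell-1)$, then $R=0$ with probability tending to one.*

*Proof.* The integer $M$ is at most $\operatorname{mis}(\hat z,z)$ plus the largest error count of the $r$ runs. Hence $M=o(n)$, so the class-size condition holds and $R=c_*M$. ∎

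Taking $\ell$ large approaches both the minimax exponent and the exact recovery threshold. For comparison, the sufficient conditions of Kleijn and van Waaij (2021) allow radii of order $ne^{-nI/4}$, with $p$ and $p'$ known.

## 5. Discussion

The overlap in `SONNET` acts as a test of the output, and Theorems 1 and 2 give the worst-case level of that test.

The results have limits. The constants $\delta$ and $c_*$ from the proofs are far too conservative for direct use. Sharpness is proved as $K$ grows; for fixed $K$ we only place the overall worst case between $\omega/e$ and $\omega$. Corollary 2 uses large subnetworks and saves no computation. Finally, the conclusions fail for degree corrected models, where thresholding the degrees can be stable and unrelated to the communities.

## Supplementary Material

### S1. Two Lemmas

We generate $G_{ij}=\mathbf 1\{\xi_{ij}\le B_{z_iz_j}\}$ from independent uniform variables $\xi_{ij}$. We use two classical inequalities.

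* **Finner (1992).** If $f_1,\dots,f_L\ge0$ are functions of independent variables, and each variable enters at most $j$ of them, then $\mathbf E\prod_l f_l\le\prod_l(\mathbf Ef_l^{\,j})^{1/j}$.
* **Harris (1960).** Decreasing events in independent Bernoulli variables are positively correlated.

Let $T$ be a set of $t$ nodes, and let $\kappa$ be the unlabeled partition of $T$ induced by a run. Fix an integer $h$. A partition $k$ of $T$ into at most $K$ classes is *split* if some community has at least $h$ nodes in $T$ and they are not all in one class.

A nonconstant labeling of $h$ or more nodes has at least $h$ rearrangements, and at most $K!$ labelings induce the same partition. Hence
$$\text{a split partition has at least $h/K!$ images under permutations within communities.}\tag{S.1}$$

**Lemma S1.** *Fix $z$ and run $\mathcal A$ on $U\supset T$. If every community meeting $T$ has at least $n_0$ nodes in $U$, then*
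$$\mathbf E\max_{k\text{ split}}\mathbf P(\kappa=k\mid G_T)\le K!/h+c(t,K)\,n_0^{-1/2}.$$

*Proof.* The joint law of the graph and the output is invariant under permutations within communities. So (S.1) gives $\mathbf P(\kappa=k)\le K!/h$ for split $k$. For the same reason, we may replace the nodes of $T$ by independent uniform nodes from the same communities of $U$, at a total variation cost of at most $t^2/n_0$.

Let $\Delta$ be the largest normalized cut norm of $(G_{ij}-B_{aa'})$ over pairs of communities $a,a'$ meeting $T$. Hoeffding's inequality and a union bound over pairs of subsets give $\mathbf E\Delta=O(n_0^{-1/2})$.

Given the graph and the output, the probability that $T$ has prescribed labels and edges is an average of a product of label indicators and factors $G_{ij}$ or $1-G_{ij}$. As in the usual counting lemma, replacing one $G_{ij}$ by $B_{z_iz_j}$ changes this average by at most $\Delta$. Thus, for every graph $F$ on $T$,
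$$\mathbf P(\kappa=k,G_T=F)=\mathbf P(\kappa=k)\mathbf P(G_T=F)+O(n_0^{-1/2}).$$
Maximize over split $k$ and sum over $F$. ∎

Now let the $z_i$ be independent with law $\pi$. For $A$ disjoint from $T$, let $\mathcal F_A$ be generated by the $z_i$ and $\xi_{ij}$ with $i,j\in T\cup A$, and write $\mathbf E_A=\mathbf E(\cdot\mid\mathcal F_A)$. Independence gives $\mathbf E_A\mathbf E_{A'}=\mathbf E_{A\cap A'}$. The next lemma adapts the fourth-moment method of Khot et al. (2018).

**Lemma S2.** *For $\gamma>0$ and $\bar\rho<1$ there are $w\in\mathbb N$ and $\theta\in(0,1)$, depending only on $\gamma$ and $\bar\rho$, with the following property. Let $C\subset V$, where $|C|\le\bar\rho|V|$ and $|V|\ge2w$. Let $f\in[0,1]$ be $\mathcal F_V$-measurable and invariant under permutations of $V$. If $\mathbf E_Af\le\theta$ for all $A\subset V$ with $|A|\le w$, then $\mathbf E(\mathbf E_Cf)^2\le\gamma\,\mathbf Ef$.*

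*Proof.* Use the orthogonal Hoeffding decomposition $f=\sum_{A\subset V}f_A$, where $f_A=\sum_{A'\subset A}(-1)^{|A\setminus A'|}\mathbf E_{A'}f$. Put $f_d=\sum_{|A|=d}f_A$ and $W_d=\mathbf Ef_d^2$. By symmetry,
$$\mathbf E(\mathbf E_Cf)^2\le\sum_d\bar\rho^{\,d}W_d,\qquad\sum_dW_d\le\mathbf Ef .$$
Choose $w$ with $\bar\rho^{\,w}\le\gamma/2$. It suffices to show $W_d\lesssim\theta^{1/4}\mathbf Ef$ for $d\le w$, where $\lesssim$ hides constants depending only on $w$.

For $|I|\le d$ put $H_I=\sum_{A\supset I,|A|=d}\mathbf E_If_A^2$. The $f_A$ with $A\supset I$ are conditionally orthogonal given $\mathcal F_I$. Their sum is $\sum_{I'\subset I}(-1)^{|I'|}\mathbf E_{V\setminus I'}f$, and each term of this sum has conditional second moment at most $\theta$. Hence $H_I\le4^w\theta$. For $I'\subset I\subset A$ with $|A|=d$, symmetry also gives
$$\mathbf E_If_A^2\lesssim|V|^{|I|-d}H_I,\qquad \mathbf E_{I'}H_I\lesssim|V|^{|I'|-|I|}H_{I'} .$$

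Expand $\mathbf Ef_d^4$. A term $\mathbf E\prod_{j=1}^4f_{A_j}$ vanishes if some node lies in exactly one $A_j$. Otherwise let $n_2,n_3,n_4$ count the nodes lying in exactly two, three and four of the sets. Let $I$ be the set of nodes in at least three, let $I_0$ be the set of nodes in all four, and put $I_j=I\cap A_j$. Apply Finner's inequality given $\mathcal F_I$ with exponent 2, and then given $\mathcal F_{I_0}$ with exponent 3:
$$
\begin{aligned}
\mathbf E\prod_j|f_{A_j}|&\lesssim|V|^{-n_2}\,\mathbf E\prod_jH_{I_j}^{1/2}\le|V|^{-n_2}\,\mathbf E\prod_j\big(\mathbf E_{I_0}H_{I_j}^{3/2}\big)^{1/3}\\
&\lesssim|V|^{-n_2-n_3}\,\mathbf E\big(\theta^{1/2}H_{I_0}\big)^{4/3}\lesssim|V|^{-n_2-n_3-n_4}\,\theta W_d .
\end{aligned}
$$
There are $\lesssim|V|^{n_2+n_3+n_4}$ such terms, so $\mathbf Ef_d^4\lesssim\theta W_d$. Hölder's inequality now gives
$$W_d=\mathbf E(ff_d)\le(\mathbf Ef)^{3/4}(\mathbf Ef_d^4)^{1/4}\lesssim\theta^{1/4}\mathbf Ef.\qquad∎$$

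### S2. Proof of Theorem 1

Assume $\eta<1/2$. We prove (3.2) with $c_s\eta$ in place of $\eta$, where $c_s$ depends only on $s$. To *discard* an event means to remove an event of probability $O_s(\eta)+o(1)$.

Choose constants in the following order.

* Fix $\bar\rho\in(\rho,1)$, an integer $w'$ with $\bar\rho^{\,w'}\le\eta$, and $L=\lceil w'/\eta\rceil$.
* Take $w,\theta$ from Lemma S2 with $\gamma=(\eta/L)^2$, and put $c_0=4(2s)^w$.
* Put $\zeta=\eta/\{L(w+1)^22^wc_0^2\}$, $\theta_w=\theta$, and $\theta_{d-1}=\zeta\theta_d^4$ for $1\le d\le w$.
* Take $h$ with $K!/h\le\eta\theta_0$.
* Take $t$ so that a Binomial$(t,\varepsilon/(2K^2))$ variable is below $h$ with probability at most $\eta/L$.
* Put $b=\eta/(Lwt)$ and $\delta=\min\{\varepsilon/4,\ \eta/(sLt)\}$.

Let $\mathcal E$ be the event in (3.2).

**Step 1: test sets.** Given $S_q$, its communities and its output, $S_0$ is a uniform subset of $S_q$. So the cell proportions of $\sigma^{(q)}$ on $S_0$ and on $S_q'$ differ by $o_P(1)$. Using the best $\phi$ for $\sigma^{(1)}$ on $S_0$, we obtain
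$$\operatorname{imp}(\hat z)/n\le\operatorname{imp}(\sigma^{(1)}|_{S_0})/o+D+o_P(1).$$
On $\mathcal E$ we may therefore assume that $\operatorname{imp}(\sigma^{(1)}|_{S_0})\ge\varepsilon o/2$. Then two cells of one community each contain a fraction at least $\varepsilon/(2K^2)$ of $S_0$.

Draw disjoint uniform $t$-subsets $T_1,\dots,T_L$ of $S_0$. After discarding, on $\mathcal E$ all $s$ runs induce the same split partition on each $T_l$.

**Step 2: candidates.** Fix the design and one test set $T$. Put $V=S_1\setminus T$ and $C=S_0\setminus T$, and let $\kappa$ be the partition from run 1. For $A\subset V$ let $p_A(k)=\mathbf P(\kappa=k\mid\mathcal F_A)$. This is a function of the communities and edges on $T\cup A$. The same function defines $p_A(k)$ for any other node set $A$ of that size disjoint from $T$.

Call $(A,k)$ a *candidate* if $k$ is split, $|A|\le w$,
$$p_A(k)\ge\theta_{|A|},\qquad\text{and}\qquad p_{A'}(k)<\theta_{|A'|}\ \text{ for all }A'\subsetneq A .$$
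We claim that for all $k$, all $I$, all $d\le w$ and large $n$,
$$\mathbf E_I\,\#\{A:\ I\subset A\subset S\setminus T,\ |A|=d,\ (A,k)\text{ is a candidate}\}\le c_0\,p_I(k)/\theta_d^2 .\tag{S.2}$$

By symmetry assume $I\subset V$. For $I\subset A\subset V$, the variables
$$\Delta_A=\sum_{I\subset A'\subset A}(-1)^{|A\setminus A'|}p_{A'}(k)$$
are conditionally orthogonal given $\mathcal F_I$ and sum to $p_V(k)$. Thus $\sum_A\mathbf E_I\Delta_A^2\le p_I(k)$. A candidate of size $d$ has $\Delta_A\ge\theta_d/2$, because $\zeta\le2^{-w-1}$. Passing from $V$ to $S\setminus T$ multiplies the expected count by at most $(2s)^w$. This proves (S.2).

Let $X$ count the ordered pairs of distinct candidates $(A,k),(A',k)$ in the whole network. Write $d=|A|$ and $d'=|A'|$. Neither set contains the other, so $I=A\cap A'$ is a proper subset of both, and
$$p_I(k)<\theta_{|I|}\le\zeta\theta_d^2\theta_{d'}^2 .$$
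The probability that $(A,k)$ is a candidate is the same given $\mathcal F_{A'}$ as given $\mathcal F_I$. Apply (S.2) first to $A$, for each of the at most $2^w$ choices of $I$. Then apply it to $A'$ with empty base, and sum over $k$. This gives
$$\mathbf EX\le(w+1)^22^wc_0^2\zeta=\eta/L.\tag{S.3}$$

**Step 3: agreement requires a candidate in the overlap.** For split $k$ let
$$f^k=p_V(k)\,\mathbf 1\{p_A(k)<\theta\text{ for all }A\subset V\text{ with }|A|\le w\}.$$
Lemma S2 applies to $f^k$. If $V$ contains no candidate for $k$, the indicator equals one. Given $\mathcal F_C$, the runs induce independent partitions of $T$ with law $p_C$. So the probability that runs 1 and 2 induce the same split partition, and that $V$ contains no candidate for it, is at most
$$\sum_k\mathbf E\{p_C(k)\,\mathbf E_Cf^k\}\le\Big\{\sum_k\mathbf E(\mathbf E_Cf^k)^2\Big\}^{1/2}\le\eta/L .$$
The same holds with the two runs exchanged.

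Combine this with (S.3). After discarding, on $\mathcal E$ the common partition of each $T_l$ has exactly one candidate in the network, and it lies in $S_1\cap S_2=S_0$.

**Step 4: the candidate is a rare motif.** Define $A_l$ as the candidate set inside $S_1$ for the partition that run 1 induces on $T_l$, when there is exactly one such set. Otherwise put $A_l=\emptyset$. The set $A_l$ depends only on $T_l$ and on the data and output of run 1.

With probability $1-o(1)$, the set $\Gamma=\bigcup_lA_l$ avoids all test sets. Given the test sets and the data and output of run 1, the rest of $S_0$ is uniform in the rest of $S_1$. Hence
$$\mathbf P(\Gamma\subset S_0,\ |\Gamma|\ge w')\le\bar\rho^{\,w'}+o(1).$$
When $|\Gamma|<w'$, fewer than $w'$ of the sets $A_l$ contain a node that lies in none of the others. The test sets are exchangeable, so $A_1$ is such a set with probability at most $w'/L$. After discarding, on $\mathcal E$ we have
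$$A_1\subset\Gamma':=\bigcup_{l\ge2}A_l .$$
The set $\Gamma'$ has at most $Lw$ nodes and was determined without $T_1$.

Call a pair of nodes *unusual* if its observed state, edge or non-edge, has probability less than $b$ given $z$. By Hoeffding's inequality, with probability $1-o(1)$ every node is in at most $2b|S_1|$ unusual pairs within $S_1$. So there is an unusual pair between $T_1$ and $\Gamma'$ with probability at most $2bLwt+o(1)$. We discard this event.

Now take $T=T_1$. With probability $1-o(1)$, every community meeting $T$ has at least $\sqrt n$ nodes in $S_1$. Lemma S1 and Jensen's inequality give $\mathbf E\max_{k\text{ split}}p_\emptyset(k)\le\eta\theta_0+o(1)$. So we may also discard the event that the empty set is a candidate.

*Sparse case.* Suppose $\max B_{aa'}\to0$. Every edge is eventually unusual, so no edge joins $T$ to $A_1$. With probability $1-o(1)$ there is no edge inside $T$ either. The communities and edges on $T\cup A_1$ are then invariant under permutations of $T$ within communities. By (S.1), $p_{A_1}(k)\le K!/h<\theta_0$ for every split $k$, which contradicts candidacy. Nothing remains of $\mathcal E$, and the last assertion of the theorem follows.

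*General case.* Let $A_1$ induce a motif $H$ on $d\ge1$ nodes. Any $d$-tuple that induces $H$ and has the same edges to $T$ is a candidate for the same partition. Given $\mathcal F_\emptyset$, a fixed tuple does so with probability at least $b^{td}\lambda_n(H)/n^d$. So (S.2) with $I=\emptyset$ bounds $\lambda_n(H)$ by a constant independent of $n$.

Pass to a subsequence that attains the limit superior in (3.2), and along which $\lambda_n$ converges in $[0,\infty]$ for each of the finitely many motifs on at most $w$ nodes. Motifs with limit zero are absent with probability $1-o(1)$. Therefore $H$ is rare and $|A_1|\ge v$. This finishes the proof when $v=\infty$.

**Step 5: the value $J_v$.** From now on consider only candidates with $A\subset V$ and $|A|\ge v$. Call one *inner* if $A\subset C$, and *outer* otherwise. Its *value* is $p_{C\cup A}(k)$. Let $P_{\rm in}$ and $P_{\rm out}$ be the expected sums of the $s$th powers of the values over inner and outer candidates. The preceding steps and the conditional independence of the runs give
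$$\mathbf P(\mathcal E)\le P_{\rm in}+O_s(\eta)+o(1).\tag{S.4}$$

For disjoint $A,A'$ with $|A|=d$ and $|A'|=j$, put
$$y_d(j)=\mathbf E\sum_k\mathbf 1\{(A,k)\text{ is a candidate}\}\,p_{A\cup A'}(k)^s .$$
By conditional Jensen, $y_d$ is nondecreasing. Each $d$-subset of $C$ contributes $y_d(|C|-d)$ to $P_{\rm in}$. Each other $d$-subset of $V$ contributes at least as much to $P_{\rm out}$. With $\rho_n=o/(o+m)$ we have $\binom{|C|}d\le\rho_n^d\binom{|V|}d$, so
$$P_{\rm out}\ge(\rho_n^{-v}-1)P_{\rm in}.\tag{S.5}$$

To bound $P_{\rm out}$ from above, condition on $\mathcal F_C$. Let $\nu(y)$ be the expected number of outer candidates with value above $y$. We claim that, uniformly in $y$ and in the conditioning,
$$\mathbf P(\text{some outer candidate has value above }y\mid\mathcal F_C)\le1-e^{-\nu(y)}+o(1).\tag{S.6}$$

Mark $A\setminus C$ for each such candidate. Whether a set $A'$ is marked depends only on the data on $T\cup C\cup A'$. If $a_j$ is the probability that a given $j$-set is marked, then $\sum_{j=1}^w\binom mja_j\le\nu(y)$.

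Generate $m^2$ new nodes from the model, mark their subsets by the same rule, and keep each node independently with probability $\beta=(m+m^{2/3})/m^2$. Apply Harris's inequality given the data, and then Jensen's inequality. The probability that no marked set is kept entirely is at least
$$\exp\Big\{-\sum_{j=1}^w\binom{m^2}j\frac{\beta^ja_j}{1-\beta}\Big\}\ge e^{-(1+o(1))\nu(y)}\ge e^{-\nu(y)}-o(1).$$
With probability $1-o(1)$ at least $m$ nodes are kept, and the first $m$ of them are distributed as $S_1'$. This proves (S.6).

Let $\psi(u)=\inf\{y\ge0:\nu(y)\le u\}$ be the decreasing rearrangement of the values, so that $P_{\rm out}=\mathbf E\int_0^\infty\psi^s$. Put $\Psi(u)=\int_0^u\psi$. Then $\Psi(\nu(y))$ is the conditional expected number of outer candidates with value above $y$ and with $k=\kappa$. By (S.6),
$$\Psi(u)\le1-e^{-u}+\tau\quad\text{at }u=\nu(y),\qquad\text{where }\tau=\mathbf E_CX+o(1).$$
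There are finitely many possible values, so $\Psi$ is linear between these points and constant after the last. Since $1-e^{-u}$ is concave and increasing, the inequality holds for all $u$.

Let $g$ be the conditional probability that $\kappa$ has an inner candidate. Since $\kappa$ has at most $1+X$ candidates, $\Psi(\infty)\le1-g+\tau$. The two bounds combine to
$$\int_0^u\psi\le\int_0^u\psi_0+\tau\ \text{ for all }u,\qquad\text{where }\psi_0(u)=e^{-u}\mathbf 1\{u<\log(1/g)\}.$$
The function $\psi^{s-1}$ is nonincreasing and at most one. Integrating over its level sets and applying Young's inequality,
$$\int\psi^s\le\int\psi_0\psi^{s-1}+\tau\le\frac1s\int\psi_0^s+\frac{s-1}s\int\psi^s+\tau .$$
Hence $\int\psi^s\le(1-g^s)/s+s\tau$. Also $\mathbf Eg^s\ge P_{\rm in}-\mathbf EX$. With (S.3) and (S.5), this gives
$$(\rho_n^{-v}-1)P_{\rm in}\le\frac{1-P_{\rm in}}s+(s+1)\eta+o(1).$$
Therefore $P_{\rm in}\le J_v+s(s+1)\eta+o(1)$, and (S.4) completes the proof. ∎

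### S3. Proof of Theorem 2

Take communities $0,1,\dots,L$, so that $K=L+1$, and put $\mu=L^{-1/2}/u_v$. Let $B_{0j}=1/2+j/(4L)$ for $0\le j\le L$, and let $B_{jj'}=1/2$ for distinct $j,j'\ge1$.

* If $v=1$, take $\pi_j=\mu/n$ and $B_{jj}=1/2$ for $j\ge1$.
* If $v\ge2$, take $L$ even, $\pi_0=1/2$ and $\pi_j=1/(2L)$. Choose $B_{jj}\asymp n^{-2/(v-1)}$ so that the expected number of $v$-cliques inside each community $j\ge1$ tends to $\mu$.

A single node counts as a 1-clique. The cliques just described are rare motifs. A motif on $d<v$ nodes has $\lambda_n\gtrsim n^{d-d(d-1)/(v-1)}\to\infty$. So the index is $v$.

The normalized expected degrees of the communities have distinct limits. For $v=1$ these are the $B_{0j}$. For $v\ge2$ they are $1/2+(L+1)/(16L)$ for community 0 and $1/2+(j-2)/(8L)$ for community $j$, and these differ because $L$ is even. By Hoeffding's inequality, the degrees identify all communities in every subnetwork with probability $1-o(1)$.

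The algorithm finds the largest $j\ge1$ such that community $j$ contains a $v$-clique in its subnetwork, and picks one such clique. The common neighbors of the clique form one class and all other nodes form another. If there is no such clique, it returns a constant labeling.

The clique counts of communities $1,\dots,L$ converge to independent Poisson$(\mu)$ variables. For $v\ge2$ this is the Poisson limit for a strictly balanced graph whose expected count converges (Janson et al., 2000, Theorem 3.19). A first-moment bound shows that the cliques are disjoint with probability $1-o(1)$.

The random design therefore places the cliques independently in the limit. Each is *seen*, meaning contained in some subnetwork, with probability $u_v$. A seen clique lies in the overlap with probability $J_v$. Put $x=L^{-1/2}$. The probability that the largest $j$ with a seen clique has exactly one, and that this clique lies in $S_0$, tends to
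$$J_v\sum_{i=0}^{L-1}e^{-ix}\,xe^{-x}=J_v\,\frac{x(1-e^{-Lx})}{e^x-1}.$$
This tends to $J_v$ as $L\to\infty$. It equals $\omega/e$ when $v=L=1$.

On that event all runs use the same clique, so $D=0$. Its common neighbors form a fraction $B_{0j}^v+o_P(1)$ of community 0, and $B_{0j}^v\in[2^{-v},3/4]$. Hence $\operatorname{imp}(\hat z)\ge2^{-v-2}n$ outside an event of probability $o(1)$. ∎

### S4. Proof of Theorem 3

We choose a small $\varepsilon$, then a large $t$, then a large $n_0$, all depending only on $(K,\ell,\alpha)$.

Given $(G,\hat z)$, let $Q$ be the least integer such that a run on a uniform $N$-set has more than $Q$ mismatches with $\hat z$ with probability at most $1/(8\ell^2)$. Then $\mathbf P(M<Q)\le e^{-r/(8\ell^2)}\le\alpha/2$.

Fix a community $a$ with $n_a\ge n_0$ nodes, and let $Y_a$ be the size of its second largest cell under $\hat z$. We show that
$$\mathbf P(Y_a>32t\ell^2Q)\le\alpha/(2K).\tag{S.7}$$

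Call a run *bad* if it has more than $Q$ mismatches or contains fewer than $n_a/(2\ell)$ nodes of community $a$. By Chebyshev's inequality, for large $n_0$ a uniform run is bad with conditional probability at most $1/(4\ell^2)$.

For a set $T$ of at most $t$ nodes, we define $\ell$ *auxiliary runs*. Cover $S\setminus T$ by $\ell$ subsets of size $n-N$, permute $S\setminus T$ uniformly, and run $\mathcal A$ on the complements in $S$ of these subsets. Each run uses a uniform $N$-set containing $T$. Every pair of nodes not contained in $T$ is missed by at least one run. So, given the node sets and $G_T$, Finner's inequality applies with exponent $\ell-1$.

*Small cells.* Let $x\le\varepsilon n_a$ be a power of two, and take $T=\{i\}$ with $z_i=a$. Let $E_j(i)$ be the event that auxiliary run $j$ contains at least $n_a/(2\ell)$ nodes of community $a$ and puts $i$ in a cell of size at most $3x$. At most $3Kx$ nodes of the community lie in such cells. By symmetry, $E_j(i)$ has probability at most $6K\ell x/n_a$ given the node sets. Thus
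$$Z_x=\sum_{i:z_i=a}\mathbf P\Big(\bigcap_jE_j(i)\,\Big|\,G\Big)\quad\text{satisfies}\quad\mathbf EZ_x\le n_a(6K\ell x/n_a)^{\ell/(\ell-1)} .$$

Suppose $x\le Y_a<2x$ and $Y_a>32t\ell^2Q$, so that $Q\le x/(4\ell^2)$. For $i$ in the second largest cell, $E_j(i)$ holds unless run $j$ is bad or mismatches $i$. Conditioning a uniform $N$-set to contain $i$ inflates probabilities by a factor of at most $\ell$. Averaged over the cell, the failure probability of each run is therefore at most
$$\ell\{1/(4\ell^2)+Q/x\}\le1/(2\ell).$$
It follows that $Z_x\ge x/2$. Markov's inequality and a geometric sum over $x$ give
$$\mathbf P(32t\ell^2Q<Y_a\le\varepsilon n_a)\le24K\ell^2(6K\ell\varepsilon)^{1/(\ell-1)} .$$
Choose $\varepsilon$ to make this at most $\alpha/(4K)$.

*Large cells.* Let $T$ be a uniform $t$-subset of community $a$, and take $h=t$ in the definition of a split partition. Let $Z$ be the probability, given $G$, that all auxiliary runs contain at least $n_a/(2\ell)$ nodes of the community and induce the same split partition on $T$.

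Write $p_j$ for the law of the partition from run $j$, given the node sets and $G_T$. Finner's and Hölder's inequalities bound the probability of a common split partition by
$$\sum_{k\text{ split}}\prod_{j=1}^\ell p_j(k)^{1/(\ell-1)}\le\max_{k\text{ split}}p_1(k)^{1/(\ell-1)} .$$
Lemma S1 and Jensen's inequality then give
$$\mathbf EZ\le\big\{K!/t+c(t,K)(2\ell/n_0)^{1/2}\big\}^{1/(\ell-1)}.$$
Choose $t$ and then $n_0$ so that this is at most $\alpha/(8K)$ and $2(1-\varepsilon)^t\le1/4$.

The node set $U$ of an auxiliary run has density proportional to $\binom{|U\cap z^{-1}(a)|}t$ with respect to the uniform law. By Chebyshev's inequality, this density tends to one in probability as $n_a\to\infty$, uniformly in $n$ and $N$. Enlarge $n_0$ so that the total variation distance is at most $1/(16\ell)$. Given $U$, the set $T$ is uniform in $U\cap z^{-1}(a)$.

Suppose $Y_a>\varepsilon n_a$ and $Y_a>32t\ell^2Q$. Then $\hat z$ splits $T$ with probability at least $3/4$. Each auxiliary run is bad or has a mismatch in $T$ with probability at most
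$$\frac1{4\ell^2}+\frac1{16\ell}+\frac{2\ell tQ}{n_a}\le\frac1{4\ell}.$$
So $Z\ge1/2$, which by Markov's inequality has probability at most $\alpha/(4K)$. This proves (S.7).

*Conclusion.* With probability at least $1-\alpha$, we have $Y_a\le32t\ell^2M$ in every community with at least $n_0$ nodes. On this event,
$$\operatorname{imp}(\hat z)\le32K^2t\ell^2M+Kn_0,$$
where the last term accounts for the smaller communities.

Put $c_*=32K^2t\ell^2+(K+1)n_0$, and suppose every class has more than $c_*(M+1)$ nodes. The minimizing $\phi$ is then a permutation, and each class contains at least $n_0$ nodes of its matching community. So there are no small communities, and the term $Kn_0$ drops out. By (2.1), $\operatorname{mis}(\hat z,z)\le c_*M=R$. In the remaining case $R=n$ and there is nothing to prove. ∎

## References

Bavarian, M., Ghazi, B., Haramaty, E., Kamath, P., Rivest, R. L., and Sudan, M. (2016), "Optimality of Correlated Sampling Strategies," arXiv:1612.01041.

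Ben-David, S., von Luxburg, U., and Pál, D. (2006), "A Sober Look at Clustering Stability," in *Proc. of 19th Conf. on Learning Theory*, pp. 5–19.

Bhadra, S., Pensky, M., and Sengupta, S. (2025), "Scalable Community Detection in Massive Networks via Predictive Assignment," arXiv:2503.16730.

Broder, A. Z. (1997), "On the Resemblance and Containment of Documents," in *Compression and Complexity of Sequences*, pp. 21–29.

Chakrabarty, S., Sengupta, S., and Chen, Y. (2025), "Subsampling Based Community Detection for Large Networks," *Statistica Sinica*, doi:10.5705/ss.202022.0108.

Finner, H. (1992), "A Generalization of Hölder's Inequality and Some Probability Inequalities," *Annals of Probability*, 20, 1893–1901.

Friedgut, E. (1999), "Sharp Thresholds of Graph Properties, and the k-SAT Problem," with an appendix by J. Bourgain, *Journal of the American Mathematical Society*, 12, 1017–1054.

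Gao, C., Ma, Z., Zhang, A. Y., and Zhou, H. H. (2017), "Achieving Optimal Misclassification Proportion in Stochastic Block Models," *Journal of Machine Learning Research*, 18, 1–45.

Harris, T. E. (1960), "A Lower Bound for the Critical Probability in a Certain Percolation Process," *Proceedings of the Cambridge Philosophical Society*, 56, 13–20.

Janson, S., Łuczak, T., and Ruciński, A. (2000), *Random Graphs*, Wiley.

Keevash, P., Lifshitz, N., Long, E., and Minzer, D. (2024), "Hypercontractivity for Global Functions and Sharp Thresholds," *Journal of the American Mathematical Society*, 37, 245–279.

Khot, S., Minzer, D., Moshkovitz, D., and Safra, M. (2018), "Small Set Expansion in the Johnson Graph," *Electronic Colloquium on Computational Complexity*, TR18-078.

Kleijn, B. J. K. and van Waaij, J. (2021), "Confidence Sets in a Sparse Stochastic Block Model with Two Communities of Unknown Sizes," arXiv:2108.07078.

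Lange, T., Roth, V., Braun, M. L., and Buhmann, J. M. (2004), "Stability-Based Validation of Clustering Solutions," *Neural Computation*, 16, 1299–1323.

Mukherjee, S. S., Sarkar, P., and Bickel, P. J. (2021), "Two Provably Consistent Divide-and-Conquer Clustering Algorithms for Large Networks," *Proceedings of the National Academy of Sciences*, 118, e2100482118.

Tibshirani, R. and Walther, G. (2005), "Cluster Validation by Prediction Strength," *Journal of Computational and Graphical Statistics*, 14, 511–528.

Zhang, A. Y. and Zhou, H. H. (2016), "Minimax Rates of Community Detection in Stochastic Block Models," *Annals of Statistics*, 44, 2252–2280.
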